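\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}
\begin{center}\bfseries\Large
Exact Global Stability Conditions for the Constant-Slope Model of a PWM Buck Converter
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
{\em We study a second-order buck converter in continuous conduction, with latched natural modulation and linear feedback of voltage and current. In the constant-slope model, the periodic mode is globally asymptotically stable at every reference if and only if the lead time of the feedback is at least half a switching period and the ramp meets an explicit bound. If the lead time is at least one and a half periods, then at each single reference the boundary of global stability is the classical period-doubling boundary. The strict forms of these conditions also give global stability of the exact RLC circuit, provided its filter is sufficiently slow.}
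\end{abstract}

\section{Introduction}

A buck converter with pulse width modulation (PWM) is meant to run in a periodic mode with one pulse in each switching period $T$. Designers test this mode by linearization, and the ramp that prevents period doubling is known in closed form \cite{EM,RS,Fang}. But a start-up or a load step saturates the modulator, and other regimes may coexist with the desired one \cite{Ban}. One therefore wants to know which gains and ramps make the mode globally stable.

The answers known to us are sufficient conditions. Churilov \cite{Chu} derived a linear matrix inequality (LMI) from Gelig's averaging method \cite{GC}. Sampled-data Lyapunov functions are computed in \cite{AJKM}, and small-gain conditions for constant on-time and off-time converters are given in \cite{CA}. Exact criteria exist for some planar discrete-time systems with saturation \cite{HL}. The closest one, due to Yang, Stoorvogel and Saberi \cite{YSS}, concerns the double integrator with saturated linear feedback. Such results do not cover natural modulation, where the sampling instant depends on the state and the latch makes the period map discontinuous.

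Here we obtain necessary and sufficient conditions for the constant-slope model of a second-order converter with linear state feedback. This model is customary for peak current-mode and ripple-based control. It freezes the slopes of the inductor current and the load current, but retains the switching, the voltage ripple, the saturation and the latch. Let $\theta T$ be the lead time of the feedback and $m$ the normalized ramp amplitude. We prove that the mode is globally stable at every reference exactly when
$$
\theta\ge\frac12,\qquad m\ge\frac\theta2+\frac14 .
$$
The second inequality is the worst case of the small-signal condition. The first cannot be seen from the linearization, which requires only $\theta>0$. For $\theta\ge3/2$ we also find the exact condition at each single reference. The strict conditions carry over to the RLC circuit with a sufficiently slow filter, where the LMI of \cite{Chu} is infeasible.

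The main tool is a family of first integrals, one for each constant duty ratio. Their upper envelope need not decrease, but after the first pulse it never exceeds its earlier values. Maxima of functions are a familiar device for differential inclusions \cite{MP}, and comparison with past values goes back to Razumikhin \cite{Raz}. Two auxiliary arguments adapt the multiplier of Jury and Lee \cite{JL} and the invariant sets bounded by two parabolas used for sigma-delta modulators \cite{Yil}.

\section{Preliminaries}

\subsection{Power Stage}

Let $V_{in}$ be the input voltage, $L$ the inductance, $C_0$ the capacitance and $R$ the load. We assume continuous conduction, as in a converter with a synchronous switch. The capacitor voltage $U$ obeys
$$
LC_0\frac{d^2U}{dt^2}+\frac LR\,\frac{dU}{dt}+U=V_{in}f,
$$
where $f\in\{0,1\}$ is the state of the switch. Let $i_C$ be the capacitor current. For a reference $0<V_{ref}<V_{in}$ put
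$$
D=\frac{V_{ref}}{V_{in}},\qquad E=1-D,\qquad
x=\frac{LC_0(U-V_{ref})}{V_{in}T^2},\qquad q=\frac{Li_C}{V_{in}T}.
$$
From now on time is measured in switching periods. Then
\begin{equation}\label{rlc}
\dot x=q,\qquad \dot q=f-D-\varepsilon q-\omega^2x,
\end{equation}
with $\varepsilon=T/(RC_0)$ and $\omega=T/\sqrt{LC_0}$. The \emph{constant-slope model} is the case $\varepsilon=\omega=0$:
\begin{equation}\label{cs}
\dot x=q,\qquad \dot q=f-D .
\end{equation}

\subsection{Pulse-Width Modulation}

We use the latched trailing-edge modulator of \cite{Chu}. Its output is $f=1$ on $[n,n+\tau_n)$ and $f=0$ on $[n+\tau_n,n+1)$. Given the input $\sigma$, the duration $\tau_n$ is the least $\tau\in[0,1]$ with $\sigma(n+\tau)\le\sigma_1+\sigma_*\tau$. If there is none, $\tau_n=1$. Here $\sigma_*\ge0$ is the ramp amplitude.

\subsection{Control Loop}

The feedback is
$$
\sigma=\sigma_1+k_U(V_{ref}-U)-k_I\,i_C,\qquad k_U>0,\quad k_I\ge0 .
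$$
Feedback of the inductor current $i_C+U/R$ reduces to this form by a change of $k_U$ and $V_{ref}$. Define
$$
\theta=\frac{k_IC_0}{k_UT},\qquad m=\frac{\sigma_*LC_0}{k_UV_{in}T^2},\qquad y=x+\theta q .
$$
We always assume $\theta+m>0$. The modulation law becomes
\begin{equation}\label{law}
\tau_n=\min\bigl(\{\tau\in[0,1]:\ y(n+\tau)+m\tau\ge0\}\cup\{1\}\bigr).
\end{equation}

\section{Operating Modes}

The samples $X_n=(x_n,q_n)=(x(n),q(n))$ of a solution of (\ref{cs}) satisfy
\begin{equation}\label{step}
x_{n+1}=x_n+q_n+\tau_n-\frac{\tau_n^2}2-\frac D2,\qquad q_{n+1}=q_n+\tau_n-D .
\end{equation}
The following local statement is known; compare \cite{RS} and \cite[Eq.~(15)]{Fang}. Put
$$
m_*(D)=\theta\Bigl(D-\frac12\Bigr)+\frac{1-2DE}4 .
$$

\begin{proposition}\label{P}
System (\ref{cs}), (\ref{law}) has exactly one $1$-periodic solution, called the mode. Its samples equal $X^0=(x^0,q^0)$, where
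$$
x^0=-\theta DE/2-mD,\qquad q^0=-DE/2,
$$
and $\tau_n=D$. The period map is smooth near $X^0$. The mode is unstable if $m<m_*(D)$. Its multipliers lie in the open unit disk if $m>m_*(D)$ and $\theta>0$.
\end{proposition}

Indeed, (\ref{step}) and (\ref{law}) force these values. The function $y(\tau)+m\tau$ is then convex on $[0,D]$, negative at $0$ and zero at $D$, so (\ref{law}) holds. More generally, consider an $N$-periodic solution with a single pulse, of length $ND$. The ramp is crossed with relative slope $M_N=m+\theta E+NDE/2$. A deviation $(x',q')$ before the crossing changes $q'$ by $-(x'+\theta q')/M_N$, and the subsequent motion adds $Nq'$ to $x'$. So the multipliers are the roots of
\begin{equation}\label{char}
M_N(z-1)^2+\theta(z-1)+Nz .
\end{equation}
For $N=1$ this polynomial equals $1$ at $z=1$ and $4(m-m_*(D))$ at $z=-1$. The product of its roots is $1-\theta/M_1$. The proposition follows.

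\begin{theorem}\label{T0}
If $\theta<1/2$, then for every $D\in(0,1)$ and every $m$ system (\ref{cs}), (\ref{law}) has solutions of least period $N$ for infinitely many integers $N$.
\end{theorem}

These solutions are sustained by the latch, which can postpone a pulse by almost a whole period. By (\ref{char}) they are unstable for large $N$, but they rule out global stability whatever the ramp.

\section{Stability Conditions}

A periodic solution is called \emph{globally stable} if it is Lyapunov stable and its difference from any other solution tends to zero. Our main result is the following.

\begin{theorem}\label{T1}
The mode of (\ref{cs}), (\ref{law}) is globally stable for every $D\in(0,1)$ if and only if
\begin{equation}\label{main}
\theta\ge\frac12,\qquad m\ge\frac\theta2+\frac14 .
\end{equation}
\end{theorem}

In circuit terms, (\ref{main}) reads
$$
\frac{k_U}{k_I}\le\frac{2C_0}T,\qquad
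\sigma_*\ge\frac{k_IV_{in}T}{2L}+\frac{k_UV_{in}T^2}{4LC_0}.
$$

\begin{theorem}\label{T2}
Let $\theta\ge3/2$ and fix $D\in(0,1)$. The mode of (\ref{cs}), (\ref{law}) is globally stable if and only if $m\ge m_*(D)$.
\end{theorem}

In current-mode control the nominal crossover frequency of the voltage loop is $f_c=k_U/(2\pi k_IC_0)=f_s/(2\pi\theta)$, where $f_s=1/T$. Thus $f_s/\pi$ is the exact large-signal limit on $f_c$ in this model. Theorem~\ref{T2} covers all designs that obey the usual rule $f_c\le f_s/10$.

\begin{theorem}\label{T3}
Fix $D$, $\theta$, $m$ and consider the circuit (\ref{rlc}), (\ref{law}). Each of the following holds for all sufficiently small $\varepsilon>0$, $\omega>0$.
\begin{itemize}
\item[(a)] If $\theta>1/2$ and $m\ge\theta/2+1/4$, or if $\theta\ge3/2$ and $m>m_*(D)$, there is a globally stable $1$-periodic solution.
\item[(b)] If $m<m_*(D)$, there is an unstable $1$-periodic solution.
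\item[(c)] If $\theta<1/2$, there are periodic solutions with different least periods. Their number tends to infinity as $\varepsilon,\omega\to0$.
\end{itemize}
\end{theorem}

Part (a) cannot be obtained from the stability LMI of \cite{Chu}. The first and third block rows and columns of that LMI imply the circle condition
$$
m+\mathrm{Re}\,\frac{1+i\theta\xi}{\omega^2-\xi^2+i\varepsilon\xi}>0\qquad\mbox{for all real }\xi .
$$
For $\xi\ne0$ the left side tends to $m-\xi^{-2}$ as $\varepsilon,\omega\to0$. So for fixed $\theta$, $m$ the LMI fails once the filter is slow enough.

\section{Numerical Example}

Take the data of \cite[Example~1]{Fang}: $L=1\,\mu$H, $C_0=100\,\mu$F, $T=1\,\mu$s, $k_U=80$, $\sigma_*=1$\,V, $V_{ref}=4$\,V. Let $V_{in}=8$\,V, so $D=1/2$ and $m=5/32$. We use the constant-slope model, in which a series resistance $r_C$ of the capacitor gives $k_I=k_Ur_C$.

For $r_C=2$\,m$\Omega$ we have $\theta=1/5$ and $m>m_*=1/8$. The mode is locally stable, but it coexists with the following solution of period $5$:
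\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$n$ & 0 & 1 & 2 & 3 & 4\\ \hline
$64x_n$ & $-13$ & $-37$ & $-29$ & $3$ & $11$\\ \hline
$8q_n$ & $-5$ & $-1$ & $3$ & $3$ & $-1$\\ \hline
$\tau_n$ & 1 & 1 & $1/2$ & 0 & 0\\ \hline
\end{tabular}
\end{center}
No ramp gives global stability while $r_C<5$\,m$\Omega$. For $r_C=5$\,m$\Omega$, global stability at all references holds exactly when $\sigma_*\ge3.2$\,V. For $r_C=15$\,m$\Omega$, global stability at $D=1/2$ holds exactly when $\sigma_*\ge0.8$\,V.

\section{Proofs of the Theorems}

\textbf{Proof of Theorem~\ref{T0}:}
Let $\gamma=\min\{D,E\}/2$. Write $ND=n_1+\tau$ with $n_1$ an integer and $0\le\tau<1$. Of any two consecutive integers $N$, at least one has $\gamma\le\tau\le1-\gamma$. Take such an $N$, large, and put $P=NDE/2$. Let $f=1$ on $[0,ND)$ and $f=0$ on $[ND,N)$, and start from $x(0)=-\theta P-m\tau$, $q(0)=-P$. Then $q(ND)=P$, $q(N)=-P$ and $x(0)=x(ND)=x(N)$, so the trajectory is $N$-periodic.

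It remains to check (\ref{law}). We have $y(0)=-2\theta P-m\tau<0$, $y(ND)+m\tau=0$, and
\begin{align*}
y(1)&=-(1+2\theta)P+O(1), & y(n_1)&=-\tau P+O(1),\\
y(n_1+1)&=(1-\tau)P+O(1), & y(N-1)&=(1-2\theta)P+O(1).
\end{align*}
Since $y$ is convex during the pulse, $y<-m$ on $[1,n_1]$, and the ramp is first met at $t=ND$. Since $y$ is concave afterwards, $y(n)>0$ for $n_1<n<N$. Hence (\ref{law}) holds. \hfill$\square$

\medskip
\textbf{Weak Solutions.}
From now on $\eta=\theta-1/2\ge0$. Define
$$
P_n=q(n+\tau_n),\qquad Y_n=y(n+\tau_n)+m\tau_n .
$$
Law (\ref{law}) gives $Y_n\le0$ if $\tau_n>0$, and $Y_n\ge0$ if $\tau_n<1$. Equivalently,
\begin{equation}\label{vi}
(s-\tau_n)Y_n\ge0\qquad\mbox{for all }s\in[0,1].
\end{equation}
A \emph{weak solution} is a trajectory of (\ref{cs}) whose durations $\tau_n\in[0,1]$ satisfy (\ref{vi}). Unlike (\ref{law}), this condition survives termwise limits of the sequences $(X_n,\tau_n)$. A weak solution is \emph{complete} if it is defined and bounded on the whole time axis. By (\ref{step}), a complete solution has infinitely many $n<0$ with $\tau_n>0$ and infinitely many with $\tau_n<1$. Consider two properties.
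\begin{itemize}
\item[(B)] The solutions of (\ref{cs}), (\ref{law}) that start in any given bounded set are uniformly bounded.
\item[(U)] The mode is the only complete weak solution.
\end{itemize}

\begin{lemma}\label{L0}
Properties (B) and (U) imply global stability of the mode.
\end{lemma}

\textbf{Proof:}
Suppose that solutions $X^{(j)}$ start in a bounded set and $|X^{(j)}_{n_j}-X^0|\ge c>0$ with $n_j\to\infty$. Shift them by $n_j$ and take a diagonal subsequence. By (B), the limit is a complete weak solution other than the mode, contrary to (U). So $X_n\to X^0$ uniformly on bounded sets of initial data. Continuity of the period map at $X^0$ now gives Lyapunov stability. \hfill$\square$

\medskip
We record two elementary formulas. The functions
$$
F_0=q^2/2+Dx,\qquad F_1=F_0-x
$$
satisfy, along (\ref{cs}),
\begin{equation}\label{F}
\dot F_0=fq,\qquad \dot F_1=(f-1)q .
\end{equation}
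Next, let $n'<n$ and $\tau_j=0$ for $n'<j<n$. Put
\begin{equation}\label{not}
\lambda=n-n'-\tau_{n'},\quad \ell=\lambda+\tau_n,\quad d=\tau_n-\tau_{n'},\quad J=\lambda-E\ell .
\end{equation}
Integration from $n'+\tau_{n'}$ to $n+\tau_n$ gives
\begin{equation}\label{dY}
P_{n'}=P_n+J,\qquad Y_n-Y_{n'}=\ell P_n+\frac{\lambda^2-E\ell^2}2-\theta J+md .
\end{equation}

\textbf{A Family of First Integrals.}
For $X=(x,q)$ and $0\le s\le1$ define
$$
Z(s,X)=x+\Bigl(s-\frac12\Bigr)q+ms+\frac{D+\eta}2\,s(1-s),
$$
$$
W_s(X)=F_0(X)-\int_0^sZ(s',X)\,ds',\qquad W(X)=\max_{0\le s\le1}W_s(X).
$$
Up to a term depending only on $s$, the function $W_s$ equals $q^2/2+(D-s)x+s(1-s)q/2$. In particular, $W_0=F_0$, $W_1=F_1+\mathrm{const}$ and $W_D=(q-q^0)^2/2+\mathrm{const}$. Thus $W$ is continuous and tends to infinity as $|X|\to\infty$.

For given $n$ and $s$, write $\tau=\tau_n$, $\delta=s-\tau$ and
$$
w=P_n-\frac{\tau(1-s)+D\delta}2,\qquad
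\mu=m-\frac{D(1+\eta)}2+\frac{(1-s)(\tau+\eta)}2 .
$$
Then
\begin{align}
W_s(X_{n+1})-W_s(X_n)&=-\delta w,\label{I1}\\
Z(s,X_{n+1})&=Y_n+(\delta-\eta)w+\delta\mu,\label{I2}\\
\partial_sZ(s,X_{n+1})&=w+\mu-\frac{D(\delta-\eta)+\eta s}2 .\label{I3}
\end{align}
Identity (\ref{I1}) follows from (\ref{step}) and $P_n=q_n+E\tau$. It shows that a period with duty ratio $s$ preserves $W_s$. Both sides of (\ref{I2}) equal
$$
Y_n+(\delta-\eta)P_n+m\delta-D\delta(1+\delta)/2+\eta s(1-s)/2,
$$
and differentiating this expression gives (\ref{I3}).

The next lemma is the core of the paper.

\begin{lemma}\label{L1}
Assume (\ref{main}), or assume $\theta\ge3/2$ and $m>D(1+\eta)/2$. For a weak solution, let $n'$ be the last index before $n$ with $\tau_{n'}>0$. If
\begin{equation}\label{rec}
W_s(X_{n+1})=W(X_{n+1})\ge\max\{W(X_n),W(X_{n'})\},
\end{equation}
then $s=\tau_n$.
\end{lemma}

\textbf{Proof:}
Suppose $\delta\ne0$. Under either assumption $\mu>0$. Since $s$ is a maximizer, $\delta Z(s,X_{n+1})\le0$, while $\delta Y_n\ge0$ by (\ref{vi}). So (\ref{I2}) gives
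$$
(\eta-\delta)\,\delta w\ge\delta^2\mu>0 .
$$
By (\ref{I1}) and (\ref{rec}), $\delta w\le0$. Hence $\delta>\eta$ and $u:=-w>0$. This is impossible if $\eta\ge1$, so from here on we assume (\ref{main}). Thus
$$
m_1:=m-\eta/2\ge1/2 .
$$
We have $(1-\eta/\delta)u\ge\mu$, whence $u\ge\mu+\eta u$. Then (\ref{I3}) gives $\partial_s^2W_s=-\partial_sZ>0$, so the maximizer is not interior. As $s>\tau$, we conclude that $s=1$.

Put $\alpha=1-\tau>0$, $\tau'=\tau_{n'}$, $k=n-n'$, and use the notation (\ref{not}). Note that
$$
P_n=D\alpha/2-u,\qquad \lambda=\alpha+d+k-1,\qquad \ell=k+d .
$$
Now $\mu=m_1-1/2+E(1+\eta)/2$. So $u\ge E/2$ and $u\ge\mu+\eta E/2$. In terms of $\nu=u-D\lambda/2$, the last inequality is
\begin{equation}\label{A1}
\nu\ge m_1-D(1+\lambda)/2+\eta E .
\end{equation}
Since $\tau<1$ and $\tau'>0$, we have $Y_n\ge0\ge Y_{n'}$. By (\ref{dY}),
\begin{equation}\label{A2}
\ell\nu\le m_1d-\tau(\lambda-\alpha/2)-\eta(J-d/2),
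\end{equation}
with equality if $d>0$. Substitute (\ref{A1}) into (\ref{A2}) and discard the nonpositive term $-\eta(\lambda-d/2)$. This gives
\begin{equation}\label{A3}
k(2m_1-1)+E\ell(1+\lambda)\le\lambda^2+\alpha d-\tau(k-1),
\end{equation}
or equivalently
\begin{equation}\label{A4}
J(1+\lambda)\ge\lambda-\alpha d+k(2m_1-1)+\tau(k-1).
\end{equation}
If $\lambda=0$, the right side of (\ref{A3}) is $-\alpha^2$, which is impossible. So $\lambda>0$. Moreover $J>\max\{0,d/2\}$. For $d\le0$ this is immediate from (\ref{A4}). For $d>0$ it follows from (\ref{A4}) and $\lambda\ge\alpha+d$, because
$$
2(\lambda-\alpha d)-d(1+\lambda)\ge2\alpha(1-d)+d\tau'>0 .
$$

Let $G=W_1(X_{n'})-W_1(X_{n+1})$. Then $G\le0$ by (\ref{rec}). By (\ref{F}), $G$ is the integral of $q$ over two pauses, of lengths $\lambda$ and $\alpha$:
\begin{equation}\label{G}
G=\lambda(P_n-E\tau+D\lambda/2)-\alpha u=-(\lambda+\alpha)\nu-E\lambda\tau .
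\end{equation}
Using (\ref{A2}), $J\ge d/2$ and $E\ell=\lambda-J$, we obtain
\begin{equation}\label{G2}
\ell G\ge\tau\lambda J+\tau\alpha(\lambda-\alpha)/2-(\lambda+\alpha)m_1d .
\end{equation}
We derive a contradiction in each of three cases.

Case (i): $d\le0$. Since $\lambda-\alpha\ge d$, (\ref{G2}) gives
$$
\ell G\ge\tau\lambda J+|d|\,\bigl[(\lambda+\alpha)m_1-\tau\alpha/2\bigr].
$$
The bracket is positive, and $\tau=\tau'>0$ if $d=0$. Hence $G>0$.

Case (ii): $d>0$, $k\ge2$. The right side of (\ref{A4}) equals $2km_1-\tau'-\alpha d+\tau(k-1)$, which is at least $2km_1$. As $\lambda\le k$, this yields $m_1\le3J/4$. Since $d<\tau$, (\ref{G2}) gives
$$
4\ell G/\tau>J(\lambda-3\alpha)+2\alpha(\lambda-\alpha).
$$
Here $0<J\le\lambda$ and $\lambda\ge2\alpha$. The right side is affine in $J$. It is positive at $J=0$ and equals $(\lambda-2\alpha)(\lambda+\alpha)\ge0$ at $J=\lambda$. Again $G>0$.

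Case (iii): $d>0$, $k=1$. Now $\lambda=\alpha+d=1-\tau'$, $\ell=1+d$ and $Y_{n'}=0$. We show that
$$
\Theta:=W_{1-d}(X_{n'})-W_1(X_{n+1})=G+\int_{1-d}^1Z(s',X_{n'})\,ds'
$$
is positive, contrary to (\ref{rec}). Put $g=(\lambda+\alpha)/2$ and $h=m_1-\nu$. We have
$$
q_{n'}=P_{n'}-E\tau',\qquad x_{n'}=-(\theta+\tau')P_{n'}-m\tau'+E\tau'^2/2 .
$$
Dropping the last, positive, term in the definition of $Z$, we get
\begin{equation}\label{Th}
\Theta>G+d\,\bigl[mg-(\eta+1-g)P_{n'}-E\tau'\alpha/2\bigr].
\end{equation}
From (\ref{G}) and $G\le0$ we have $g\nu\ge-E\lambda\tau/2\ge-gE\tau$. Therefore
$$
P_{n'}=Dg-\nu-E\tau\le Dg,\qquad mg\ge(h+\eta/2)g-E\lambda\tau/2 .
$$
Equality in (\ref{A2}) means that $\nu=dh-\tau(\lambda+d)/2-\eta(J-d/2)$. Insert this into (\ref{G}) and use the last two bounds in (\ref{Th}):
\begin{align*}
\Theta>{}&g\bigl[\tau(\lambda+d)-d\bigl(h+D(1-g)\bigr)+\eta(2J-d/2-Dd)\bigr]\\
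&-E\lambda\tau(1+d/2)-Ed\tau'\alpha/2 .
\end{align*}
By (\ref{A1}), $h+D(1-g)\le D(1+\tau/2)-\eta E$. Also $\lambda\tau=d+\alpha\tau'$ and $1+d/2-g=\tau$. Collecting terms,
\begin{equation}\label{Th2}
\Theta>\alpha\tau'\,[g-E\ell]+\frac{d\tau}2\,[g-E(2-g)]+2\eta g\,[\alpha+d/4-E].
\end{equation}
It remains to see that the three brackets are nonnegative. By (\ref{A3}),
$$
E\le\frac{\lambda^2+\alpha d}{(1+d)(1+\lambda)} .
$$
Since $d\le\lambda\le1$, this gives $E\ell\le g$. Next, the numerator equals $d^2+\alpha(\lambda+2d)$, and the denominator is at least $\max\{4d,\lambda+2d\}$. So $E\le d/4+\alpha$. Finally, $\alpha d\le\lambda^2/4$, $2g\ell\ge\lambda(1+\lambda)$ and $g\ge\lambda/2$, whence
$$
\frac{E(2-g)}g\le\frac{5\lambda(4-\lambda)}{4(1+\lambda)^2}
=1-\frac{(3\lambda-2)^2}{4(1+\lambda)^2}\le1 .
$$
Thus (\ref{Th2}) gives $\Theta>0$. \hfill$\square$

\medskip
\textbf{Proof of Theorem~\ref{T1}:}
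Necessity follows from Theorem~\ref{T0} and Proposition~\ref{P}, since $m_*(D)\to\theta/2+1/4$ as $D\to1$. For sufficiency we derive (B) and (U) from Lemma~\ref{L1}.

While $f=0$, we have $\ddot y=-D$. So the first pulse occurs within a time that is bounded for bounded initial data. After it, Lemma~\ref{L1} and (\ref{I1}) exclude the inequality $W(X_{n+1})>\max\{W(X_n),W(X_{n'})\}$. This proves (B).

Take a complete weak solution and let $c=\sup_nW(X_n)$. A suitable limit of its shifts is a complete weak solution $(\bar X_n,\bar\tau_n)$ with $W(\bar X_n)\le c$ for all $n$ and $W_s(\bar X_0)=c$ for some $s$. Lemma~\ref{L1} gives $\bar\tau_{-1}=s$, and then $W_s(\bar X_{-1})=c$ by (\ref{I1}). By induction, $\bar\tau_n=s$ for all $n<0$. Boundedness and (\ref{step}) force $s=D$ and $\bar q_0=q^0$. Hence $c$ is the minimum value of $W_D$.

On the original solution $W_D(X_n)\le c$, so $q_n=q^0$ for all $n$. Then $\tau_n=D$ and $Y_n=0$, so this solution is the mode. This proves (U), and Lemma~\ref{L0} applies. \hfill$\square$

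\medskip
\textbf{A Uniform Bound.}
The remaining two theorems need the following estimate.

\begin{lemma}\label{L2}
Let $\theta>1/2$. Then (B) holds. Moreover, there are $\varepsilon_0>0$ and a bounded set which every solution of (\ref{rlc}), (\ref{law}) with $0<\varepsilon,\omega\le\varepsilon_0$ eventually enters and never leaves afterwards.
\end{lemma}

\textbf{Proof:}
Let $0\le\varepsilon,\omega\le\varepsilon_0$ and
$$
\Phi(X,\rho)=\frac{q^2-\rho^2}2+\frac{\omega^2}2\Bigl(x^2-\frac{\rho^2}4\Bigr)
+\max\Bigl\{D\Bigl(x+\frac\rho2\Bigr),\,-E\Bigl(x+\frac\rho2\Bigr)\Bigr\}.
$$
For $\rho\ge1$ this function decreases in $\rho$ at a rate of at least $1/2$. Fix a large $\rho_0$. Along a solution, let $\rho(t)$ be the least $\rho\ge\rho_0$ with $\Phi(X(t),\rho)\le0$. It is locally Lipschitz, and $\Phi=0$ when $\rho>\rho_0$. We claim that at such times two situations are impossible.

The first is $f=1$, $q>0$, $x\ge-\rho/2$. Here $y\le0$, so $x\le0$, and $\Phi=0$ gives $q\ge\rho-1$. Then $y\ge\eta\rho-\theta>0$, a contradiction.

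The second is $f=0$, $q<0$, $x<-\rho/2$. Here $\Phi=0$ gives $|q|\le\rho\le2|x|$. By (\ref{law}), there is $r\in[0,1]$ such that $f=0$ on $[t-r,t]$ and $y(t-r)\ge-m$. But
$$
y(t-r)=x+(\theta-r)q+O(\varepsilon_0|x|)+O(1)
\le-\bigl(\min\{1,2\eta\}-O(\varepsilon_0)\bigr)|x|+O(1).
$$
This is less than $-m$ when $\varepsilon_0$ is small and $\rho_0$ is large.

Let $\chi=1$ if $x<-\rho/2$ and $\chi=0$ otherwise. Differentiating $\Phi=0$ and using the claim, we get
$$
\bigl[\rho(1+\omega^2/4)-(D-\chi)/2\bigr]\dot\rho=q(f-\chi)-\varepsilon q^2\le-\varepsilon q^2
$$
almost everywhere on $\{\rho>\rho_0\}$. So $\rho$ is nonincreasing. For $\varepsilon=\omega=0$ this proves (B).

Let $\varepsilon,\omega>0$ and suppose $\rho>\rho_0$ for all $t$. Then $q$ is square integrable and $\dot q$ is bounded, so $q\to0$. From $\Phi=0$ we get $|x|\ge\rho_0/2$ for large $t$. If $\rho_0>2m$, the switch therefore settles at $f=0$ with $x>0$, or at $f=1$ with $x<0$. But then $x\to(f-D)/\omega^2$, which has the opposite sign. So the solution enters the set $\{\Phi(X,\rho_0)\le0\}$ and stays there. These sets are bounded uniformly in $\omega\le\varepsilon_0$. \hfill$\square$

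\medskip
\textbf{Proof of Theorem~\ref{T2}:}
Necessity follows from Proposition~\ref{P}. Let $\eta\ge1$ and
$$
\Delta:=m-m_*(D)=m-D^2/2+\eta(1/2-D)\ge0 .
$$
Put $m_2=D(1+\eta)/2$. If $m>m_2$, Lemma~\ref{L1} applies, and (B) and (U) follow as in Theorem~\ref{T1}. So let $m\le m_2$. By Lemma~\ref{L2}, only (U) has to be proved. Fix a complete weak solution.

\emph{Step 1: $Y_n\le0$ for all $n$.} Let $c_i=\sup_nF_i(X_n)$ for $i=0,1$. Each supremum is attained on some limit of shifts, and on that limit both bounds $F_i(X_n)\le c_i$ still hold.

Let $F_1(X_{n+1})=c_1$ on such a limit. A period with $\tau_n=1$ preserves $F_1$, so by going back we may assume $\alpha=1-\tau_n>0$. Then (\ref{F}) gives $u=D\alpha/2-P_n\ge0$. Since $Y_n\ge0$,
$$
x_{n+1}\ge(\theta-\alpha)u-\theta D\alpha/2-m\tau_n\ge-m_2 .
$$
Hence $c_1=F_0(X_{n+1})-x_{n+1}\le c_0+m_2$.

Similarly, let $F_0(X_{n+1})=c_0$ with $\tau_n>0$. Then $P_n>0$ by (\ref{F}). The value $\hat x=x(n+\tau_n)$ satisfies $\hat x\le-\theta P_n$, and $c_1\ge F_1(X_n)=c_0-\hat x$. So $P_n\le m_2/\theta\le D$ and
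$$
c_0=P_n^2/2+D\hat x\le P_n(P_n/2-\theta D)\le0 .
$$
Therefore $c_1\le m_2$.

Now suppose $Y_n>0$ on the original solution. Then $\tau_n=0$ and $y(n)>0$. Let $n'$ be the last earlier index with $\tau_{n'}>0$. In the pause from $n'+\tau_{n'}$ to $n$, the function $y$ rises from a nonpositive value, while $\dot y=q-\theta D$ decreases. So $P_{n'}>\theta D$ and
$$
F_1(X_{n'})\ge P_{n'}^2/2+E\theta P_{n'}>\theta^2D/2\ge m_2,
$$
because $\theta^2\ge\theta+1/2$. This contradicts $c_1\le m_2$.

\emph{Step 2: a one-sided bound on the current.} Put
$$
v_n=\tau_n-D,\qquad p_n=q_n-q^0,\qquad r_n=p_n+v_n/2+\Delta,
$$
$$
S_n=(1+\eta+v_n)r_n-Y_n .
$$
Then $p_{n+1}=p_n+v_n$. Write $a=v_n$, $b=v_{n+1}$, $d=b-a$, $e=a+b$ and $M=M_1=\Delta+(1+\eta)/2$. For consecutive indices, (\ref{dY}) becomes
\begin{equation}\label{dY2}
Y_{n+1}-Y_n=(1+d)p_{n+1}+\theta a+Md+(Da^2+Eb^2)/2 .
\end{equation}
This is equivalent to $S_{n+1}=S_n-r_n+\Delta+(Db^2+Ea^2)/2$. By Step~1,
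$$
S_{n+1}\ge\frac{\eta+a}{1+\eta+a}\,S_n+\Delta+\frac{Db^2}2 .
$$
The coefficient of $S_n$ lies between $0$ and $(1+\eta)/(2+\eta)$, and the sequence $S_n$ is bounded. Hence $\inf S_n\ge0$, and so
\begin{equation}\label{S}
S_n\ge\Delta+Dv_n^2/2\qquad\mbox{for all }n .
\end{equation}

\emph{Step 3: a Lyapunov function.} Define
$$
H_n=\tfrac12p_{n+1}^2+\tfrac12\bigl(p_n+M-\tfrac12\bigr)v_n^2-Y_nv_n .
$$
Multiplying (\ref{dY2}) by $b$ and collecting terms, we find
$$
Q:=4(H_n-H_{n+1})=\eta e^2+ed(a+2Eb)+K,\qquad K=2d^2r_n+4Y_nd .
$$
We claim that $Q>0$ unless $a=b=0$. By (\ref{vi}), $Y_nd=|Y_nd|\ge|Y_n|d^2$. Also $1\le1+\eta+a\le3\eta$. So (\ref{S}) gives
$$
K\ge\frac{2d^2S_n}{3\eta}\ge\frac{2\Delta+D}{3\eta}\,(ad)^2 .
$$
Since $a+2Eb=2Ee+(2D-1)a$,
\begin{equation}\label{Q}
Q\ge(\eta+2Ed)e^2+(2D-1)\,e\,(ad)+\frac{2\Delta+D}{3\eta}\,(ad)^2 .
\end{equation}
If $D>1/2$, then $\eta+2Ed\ge\eta(2D-1)$ and $4D/3>2D-1$. If $D\le1/2$ and $d\ge0$, then $\eta+2Ed\ge\eta$ and $2\Delta+D=2m+DE+\eta(1-2D)>1-2D$. In both cases the right side of (\ref{Q}) is a positive definite form in $(e,ad)$. As $e=ad=0$ implies $a=b=0$, the claim holds.

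There remains $D\le1/2$, $d<0$. Write
$$
Q=(\eta-|d|)e^2-(1-2D)\,eb\,|d|+K .
$$
Let $e\ge0$. Then $a>0$, so $K>0$, and the claim is clear for $b\le0$. For $b>0$ we have $b<1-|d|$ and $|d|<e$, so the first term dominates the second.

Let $e<0$. Since $\tau_{n+1}<1$, Step~1 gives $Y_{n+1}=0$, and $r_{n+1}\ge0$ by (\ref{S}). Hence $r_n=r_{n+1}-e/2\ge|e|/2$ and $K\ge d^2|e|$. Also $|e|+|d|=2|b|\le2D$, so $\eta-|d|\ge1-2D$. Therefore
$$
Q/|e|\ge(1-2D)|e|+d^2-(1-2D)(|e|+|d|)\,|d|/2>0 .
$$
The claim is proved.

Thus $H_n$ is nonincreasing and bounded on every complete weak solution. Limits of its shifts to $+\infty$ and to $-\infty$ are complete weak solutions on which $H_n$ is constant. On them $v_n=0$, so they are the mode and $H_n=0$. Hence $H_n=0$ on the original solution too, and it is the mode. \hfill$\square$

\medskip
\textbf{Proof of Theorem~\ref{T3}:}
Consider the mode, or one of the $N$-periodic solutions built for Theorem~\ref{T0}. It meets the ramp transversally, and all other inequalities in (\ref{law}) hold strictly. So the return map of (\ref{rlc}), (\ref{law}) is smooth in $(X,\varepsilon,\omega)$ near it. By (\ref{char}), $1$ is not a multiplier. The implicit function theorem continues each of these solutions to small $\varepsilon$, $\omega$, and the multipliers vary continuously. This gives (b) and (c).

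In case (a) we have $m>m_*(D)$ and $\theta>0$. By Proposition~\ref{P} there is a closed ball $\mathcal B$ about $X^0$, in a suitable norm, which the period map sends into itself as a contraction for all small $\varepsilon$, $\omega$. It suffices to show that the samples of every solution enter $\mathcal B$.

If not, there are $\varepsilon_j,\omega_j\to0$ and corresponding solutions whose samples avoid $\mathcal B$. By Lemma~\ref{L2}, they eventually stay in one bounded set. Shift them sufficiently far and take a diagonal subsequence. Condition (\ref{vi}) passes to the limit, so we obtain a complete weak solution of (\ref{cs}) whose samples avoid the interior of $\mathcal B$. This contradicts (U), which was established in the proofs of Theorems~\ref{T1} and~\ref{T2}. \hfill$\square$

\section{Conclusion}

For the constant-slope model with linear state feedback, global stability at all references is equivalent to two explicit inequalities. One is the familiar bound on the ramp. The other is a purely large-signal requirement: a lead time of at least half a period.

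At a single reference, global stability is decided for all parameters outside the bounded region $1/2\le\theta<3/2$, $m_*(D)\le m<\theta/2+1/4$. We have not settled that region. We also give no explicit value for the smallness threshold in Theorem~\ref{T3}, and we do not treat dynamic compensators or discontinuous conduction.

\end{document}
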